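\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FG}{\mathcal{F}_{\mathcal{G},\gamma}}
\newcommand{\dG}{d_{\mathcal{G}}}
\newcommand{\KG}{K_{\mathcal{G}}}
\newcommand{\MG}{M_{\mathcal{G}}}
\newcommand{\edim}{\epsilon\text{-}\mathrm{dim}}

\begin{document}

\title{A Short Proof of the Rademacher Complexity Bound\\ for Multi-category Margin Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Musayeva, Lauer and Guermeur proved that, up to logarithmic factors, the Rademacher complexity of a multi-category margin classifier grows at most like the square root of the number $C$ of categories, provided that the fat-shattering dimensions of the component classes grow polynomially. We give a short proof of their theorem. Apart from standard chaining, it consists of two applications of the Sauer--Shelah lemma for families of sets. The first follows a pigeonhole argument and bounds the fat-shattering dimension of a maximum of $C$ classes. The second follows a random choice of thresholds and bounds the metric entropy. The resulting bound is sharper than the original one in each of its three regimes, and its order $\sqrt{C\ln(C)/m}$ in the first regime, where $m$ is the sample size, is optimal.
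\end{abstract}

\section{Introduction}\label{sec:introduction}

A guaranteed risk for a margin classifier with $C$ categories is usually obtained by a \emph{decomposition}: some capacity measure of the classifier is bounded in terms of its $C$ real-valued components. Decomposing the Rademacher complexity costs a factor $C$ \cite{KuzMohSye14}, and decomposing the metric entropy costs less \cite{Gue17}. The main theorem of Musayeva, Lauer and Guermeur (Theorem~3 in \cite{MusLauGue19}) brings the cost down to $\sqrt{C}$ times logarithmic factors. Its proof carries the entropy bound of Mendelson and Vershynin \cite{MenVer03} over to $L_p$-norms with $p\approx\log_2(C)$. This takes a small deviation lemma for $p$-th moments, an estimate on Eulerian polynomials, separating trees, a count of strongly shattered pairs, a discretization and a probabilistic extraction.

Later bounds of this kind also rest on separating trees. Foster and Rakhlin \cite{FosRak19} invoke the $L_\infty$-norm bound of Rudelson and Vershynin \cite{RudVer06}, which is proved with such trees and brings in logarithms of the sample size. A decomposition of the fat-shattering dimension, proposed at the end of \cite{MusLauGue19}, is studied in \cite{Gue20} and by Attias and Kontorovich \cite{AttKon24}. For a maximum of $C$ classes of dimension $D$, the latter obtain $O(CD\ln^2(CD))$ from the disambiguation theorem of \cite{AloHanHolMor21}, and a variant with a smaller power of the logarithm, at a finer scale, from \cite{RudVer06}. One then needs \cite{MenVer03} or \cite{RudVer06} to return to the metric entropy.

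Our proof uses none of these results. The Sauer--Shelah lemma does not apply directly to real-valued functions, because a function may pass too close to a threshold to be counted as above or below it. We remove this obstacle twice, by deletion. To decompose the fat-shattering dimension, we delete the offending \emph{points}, and the pigeonhole principle shows that one deletion serves many functions. To bound the metric entropy, we draw the thresholds at random and delete the offending \emph{functions}. Out of $N$ functions, $\sqrt N$ survive on average, which is enough since only $\ln(N)$ matters. The $L_p$-norm entropy bound of \cite{MusLauGue19} is thus bypassed, and we do not reprove it.

Section~\ref{sec:framework} fixes the setting and states the two classical results that we use. Section~\ref{sec:entropy} presents the two combinatorial bounds, proved in Appendices~\ref{app:max} and~\ref{app:entropy}. Section~\ref{sec:rademacher} derives the bound on the Rademacher complexity and the theorem of \cite{MusLauGue19}, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:technical} contains two examples, on which the proof does not depend.

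\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, and $|A|$ for the cardinality of a set $A$. The remaining notation is that of \cite{MusLauGue19}.

\section{Theoretical Framework}\label{sec:framework}

Let $C\geqslant 3$, let $\mathcal{X}$ be a measurable space, and let $Z_1,\dots,Z_m$ be drawn independently from a probability measure $P$ on $\mathcal{Z}=\mathcal{X}\times[C]$. As in \cite{MusLauGue19}, the suprema below are assumed to be measurable.

\begin{definition}[Truncated margin functions]\label{def:margin}
Let $\G=\prod_{k=1}^C\G_k$, where each $\G_k$ is a class of functions from $\mathcal{X}$ into $[-\MG,\MG]$ and $\MG\geqslant1$. For $\gamma\in(0,1]$ and $g\in\G$, put
$$
f_g(x,y)=\frac12\Big(g_y(x)-\max_{l\neq y}g_l(x)\Big),\qquad f_{g,\gamma}=\max\big(0,\min(\gamma,f_g)\big),
$$
and let $\FG=\{f_{g,\gamma}:g\in\G\}$.
\end{definition}

The quantity to be bounded is the Rademacher complexity
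$$
R_m(\FG)=\E\sup_{f\in\FG}\frac1m\sum_{i=1}^m\sigma_if(Z_i),
$$
where the $\sigma_i$ are independent uniform signs, independent of the sample. We write $\hat R_m(\FG)$ for the same expectation given the sample. Any bound on $R_m(\FG)$ yields a guaranteed risk through Theorem~5 of \cite{Gue17}. Two further capacity measures serve as intermediaries. In their definitions, $\F$ is a uniformly bounded class of real-valued functions on a set $\mathcal{T}$.

\begin{definition}[Packing numbers]
For $\mathbf{t}_n=(t_i)_{i\in[n]}\in\mathcal{T}^n$, let
$$
d_{2,\mathbf{t}_n}(f,f')=\Big(\frac1n\sum_{i=1}^n\big(f(t_i)-f'(t_i)\big)^2\Big)^{1/2}.
$$
A subset of $\F$ is \emph{$\epsilon$-separated} if its elements are at pairwise distance at least $\epsilon$. The largest size of such a subset is denoted by $\M(\epsilon,\F,d_{2,\mathbf{t}_n})$.
\end{definition}

A largest $\epsilon$-separated subset is an \emph{$\epsilon$-net}: every function of $\F$ is at distance less than $\epsilon$ from one of its elements. Packing numbers therefore dominate covering numbers, and we measure the metric entropy by $\ln\M$.

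\begin{definition}[Fat-shattering dimension]
A set $S\subseteq\mathcal{T}$ is \emph{$\epsilon$-shattered} by $\F$, with witness $v:S\to\mathbb{R}$, if for every $A\subseteq S$ some $f\in\F$ satisfies $f\geqslant v+\epsilon$ on $A$ and $f\leqslant v-\epsilon$ on $S\setminus A$. The supremum of the sizes of such sets is $\edim(\F)$.
\end{definition}

We work under the hypothesis of \cite{MusLauGue19}.

\begin{hypothesis}\label{hyp}
There are $\KG>0$ and $\dG>0$ such that $\edim(\G_k)\leqslant\KG\,\epsilon^{-\dG}$ for all $k\in[C]$ and all $\epsilon\in(0,\MG]$.
\end{hypothesis}

The inequality then holds for all $\epsilon>0$, since the dimensions vanish for $\epsilon>\MG$.

The proof relies on two classical results. The first is Dudley's chaining bound \cite{Dud67} (for this form, see e.g.\ Equation~(19) in \cite{AttKon24}). As the functions of $\FG$ take their values in $[0,\gamma]$, it gives, for every sample $\mathbf{z}_m$ and every $\alpha\in(0,\gamma]$,
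\begin{equation}\label{eq:chaining}
\hat R_m(\FG)\leqslant4\alpha+12\int_\alpha^\gamma\sqrt{\frac{\ln\M(\epsilon,\FG,d_{2,\mathbf{z}_m})}{m}}\,d\epsilon .
\end{equation}
The second is the Sauer--Shelah lemma \cite{Sau72,She72}. A family $\mathcal{B}$ of sets \emph{shatters} $S$ if every subset of $S$ has the form $B\cap S$ with $B\in\mathcal{B}$, and its VC dimension is the largest size of a shattered set. If $\mathcal{B}$ consists of subsets of an $n$-element set and has VC dimension at most $D$, then
\begin{equation}\label{eq:sauer}
\forall\theta\in(0,1],\qquad|\mathcal{B}|\leqslant\sum_{k\leqslant D}\binom nk\leqslant\theta^{-D}(1+\theta)^n .
\end{equation}
The second inequality holds because $\theta^{k-D}\geqslant1$ for $k\leqslant D$.

\section{Combinatorial Metric Entropy Bound}\label{sec:entropy}

The number of categories enters the proof only through the following decomposition, which involves no change of scale. It is proved in Appendix~\ref{app:max}.

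\begin{theorem}\label{theo:max}
Let $C\geqslant3$ and $\epsilon>0$. Let $\F_1,\dots,\F_C$ be classes of functions on $\mathcal{T}$ with $D=\max_k\edim(\F_k)<\infty$, and let $\F_{\max}=\{\max_kf_k:f_1\in\F_1,\dots,f_C\in\F_C\}$. Then
$$
\edim(\F_{\max})\leqslant40\,D\,C\ln(C).
$$
\end{theorem}

For classes of indicator functions, this is the classical bound on unions \cite{BluEhrHauWar89}, up to the constant. For real-valued classes of equal dimension, it has the form conjectured for the maximum in \cite{AttKon24}. Once it is available, an entropy bound in the $L_2$-norm suffices. The following one is proved in Appendix~\ref{app:entropy}.

\begin{theorem}\label{theo:entropy}
Let $\F$ be a uniformly bounded class of functions on $\mathcal{T}$ such that $D(\epsilon)=\edim(\F)$ is finite for all $\epsilon>0$. Then, for all $\mathbf{t}_n\in\mathcal{T}^n$ and all $\epsilon>0$,
$$
\ln\M(\epsilon,\F,d_{2,\mathbf{t}_n})\leqslant9\sum_{j\geqslant0}(j+2)^2\,D\Big(\frac{2^j\epsilon}{1600}\Big).
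$$
\end{theorem}

Entropy bounds of this type, free of any factor $\ln(1/\epsilon)$, are due to Rudelson and Vershynin (see Theorems~1.2 and~1.3 in \cite{RudVer06}), and our contribution here is the proof. Together, the two theorems control the metric entropy of $\FG$.

\begin{corollary}\label{cor:entropy}
Under Hypothesis~\ref{hyp}, there is a constant $\kappa$, depending only on $\dG$, such that for all $\mathbf{z}_m\in\mathcal{Z}^m$ and all $\epsilon>0$,
$$
\ln\M(\epsilon,\FG,d_{2,\mathbf{z}_m})\leqslant\kappa\,\KG\,C\ln(C)\,\epsilon^{-\dG}.
$$
\end{corollary}

\begin{proof}
Put $h_g^+(x,y)=g_y(x)$, $h_g^-(x,y)=\max_{l\neq y}g_l(x)$ and $\mathcal{H}^\pm=\{h_g^\pm:g\in\G\}$. Then $h_g^\pm=\max_kg_k^\pm$, where
$$
g_k^+(x,y)=\begin{cases}g_k(x)&\text{if }y=k,\\-\MG&\text{otherwise,}\end{cases}
\qquad
g_k^-(x,y)=\begin{cases}g_k(x)&\text{if }y\neq k,\\-\MG&\text{otherwise.}\end{cases}
$$
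Each class $\{g_k^\pm:g_k\in\G_k\}$ arises from $\G_k$ by repeating points and by adding points at which all functions agree. Neither operation increases the fat-shattering dimension. Theorem~\ref{theo:max} thus gives $\edim(\mathcal{H}^\pm)\leqslant40\KG C\ln(C)\epsilon^{-\dG}$ for all $\epsilon>0$.

Take a largest $(\epsilon/2)$-separated subset of each of $\mathcal{H}^+$ and $\mathcal{H}^-$, and assign to $g$ a pair of elements of these nets closest to $h_g^+$ and $h_g^-$. Since
$$
|f_{g,\gamma}-f_{g',\gamma}|\leqslant\tfrac12|h_g^+-h_{g'}^+|+\tfrac12|h_g^--h_{g'}^-|,
$$
the functions $f_{g,\gamma}$ and $f_{g',\gamma}$ are at distance less than $\epsilon$ whenever $g$ and $g'$ receive the same pair. Hence
$$
\M(\epsilon,\FG,d_{2,\mathbf{z}_m})\leqslant\M(\epsilon/2,\mathcal{H}^+,d_{2,\mathbf{z}_m})\,\M(\epsilon/2,\mathcal{H}^-,d_{2,\mathbf{z}_m}),
$$
and Theorem~\ref{theo:entropy} gives the claim with $\kappa=720\cdot3200^{\dG}\sum_{j\geqslant0}(j+2)^22^{-j\dG}$.
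\end{proof}

\section{Bound on the Rademacher Complexity}\label{sec:rademacher}

The entropy bound is a pure power of $\epsilon$, so a single integral covers all values of $\dG$.

\begin{theorem}\label{theo:main}
Let $\G$ and $\FG$ be as in Definition~\ref{def:margin}, assume Hypothesis~\ref{hyp}, and put $\rho=\KG C\ln(C)/m$. There is a constant $c$, depending only on $\dG$, such that for all $C\geqslant3$, $m\geqslant1$ and $\gamma\in(0,1]$,
$$
R_m(\FG)\leqslant c\times\begin{cases}
\gamma^{1-\dG/2}\sqrt\rho,&\text{if }0<\dG<2,\\[2pt]
\sqrt\rho\,\ln(e+\gamma^2/\rho),&\text{if }\dG=2,\\[2pt]
\rho^{1/\dG},&\text{if }\dG>2.
\end{cases}
$$
\end{theorem}

The bound of \cite{MusLauGue19} is recalled in Corollary~\ref{cor:source} below. Relative to it, the power of $\ln(C)$ drops to $1/2$ in the first two regimes, and a factor of order $\ln^{1/2}(m)$ disappears in the last two. In the third, $\sqrt C$ is also replaced by $C^{1/\dG}$, up to logarithms, and no relation between $m$ and $C$ is required. Appendix~\ref{app:technical} shows that the first regime is optimal in $C$ and $m$.

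\begin{proof}[Proof of Theorem~\ref{theo:main}]
By \eqref{eq:chaining} and Corollary~\ref{cor:entropy}, for every $\alpha\in(0,\gamma]$,
$$
R_m(\FG)\leqslant4\alpha+12\sqrt{\kappa\rho}\int_\alpha^\gamma\epsilon^{-\dG/2}\,d\epsilon .
$$

\paragraph{First case: $\dG<2$} Let $\alpha\to0$. The integral tends to $2\gamma^{1-\dG/2}/(2-\dG)$.

\paragraph{Second case: $\dG\geqslant2$} Take $\alpha=\min(\gamma,\rho^{1/\dG})$. If $\alpha=\gamma$, the integral vanishes. Otherwise it equals $\frac12\ln(\gamma^2/\rho)$ when $\dG=2$, and is at most $2\rho^{1/\dG-1/2}/(\dG-2)$ when $\dG>2$.
\end{proof}

\begin{corollary}[Theorem~3 in \cite{MusLauGue19}]\label{cor:source}
Under Hypothesis~\ref{hyp}, there is $K=K(\gamma,\dG,\KG)$ such that for all $m>C>4$, with $\ell=\max(1,\ln(m/C))$,
$$
R_m(\FG)\leqslant K\sqrt{\frac Cm}\times\begin{cases}
(\ln C)^{\frac{\dG}2+\frac12},&\text{if }0<\dG<2,\\[4pt]
\ln(C)\,\ell\,\ln^{\frac12}\Big(\dfrac{m\ln^{2/3}(C)}{C^{1/3}}\Big),&\text{if }\dG=2,\\[8pt]
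m^{\frac12-\frac1{\dG}}(\ln C)^{2-\frac{\dG}2}\ln^{\frac12}\Big(\dfrac{m^{1+1/\dG}}{\ln C}\Big),&\text{if }\dG>2.
\end{cases}
$$
\end{corollary}

\begin{proof}
The first line follows from Theorem~\ref{theo:main} because $\ln(C)>1$. In the other two lines the last factor is at least $1$, because $C^{2/3}>e$ and $C/\ln(C)\geqslant e$. For $\dG=2$, it remains to note that $\ln(e+\gamma^2/\rho)\leqslant\ln(e+1/\KG)+\ln(m/C)$. For $\dG>2$, the ratio of $(C\ln C)^{1/\dG}$ to $\sqrt C(\ln C)^{2-\dG/2}$ is bounded over $C>4$, since $1/\dG<1/2$.
\end{proof}

The statement printed in \cite{MusLauGue19} differs in two respects. It assumes $m\geqslant C^{1.2}$ in the third line, which we do not need. It also has $\ln(m/C)$ in place of $\ell$, which is equivalent for $m\geqslant2C$. For smaller $m$ the factor has to be read as $\ell$: the proof in \cite{MusLauGue19} produces $\lceil\log_2\sqrt{m/C}\rceil$, which is of order $\ell$, and the version with $\ln(m/C)$ fails for $m=C+1$ (Appendix~\ref{app:technical}).

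\section{Conclusions}\label{sec:conclusions}

The theorem of Musayeva, Lauer and Guermeur follows, in a sharper form, from chaining and the Sauer--Shelah lemma alone. The decomposition is performed on the fat-shattering dimension, as they suggested. At that level it costs a factor of order $C\ln(C)$ and leaves the scale unchanged, which is why $L_p$-norms are no longer needed.

The proof of Theorem~\ref{theo:max} uses the fact that a maximum is small only if all its arguments are small. It does not cover other aggregation rules considered in \cite{AttKon24}, such as the median. We have also not determined whether the logarithmic factors in Theorem~\ref{theo:main} are necessary when $\dG\geqslant2$.

\appendix

\section{Proof of Theorem~\ref{theo:max}}\label{app:max}

A single point that is $\epsilon$-shattered by $\F_{\max}$ is $\epsilon$-shattered by some $\F_k$, so we may assume $D\geqslant1$. Let $q$ be a positive integer, and suppose that $\F_{\max}$ $\epsilon$-shatters a set $S$ of size $n=3Cq$, with witness $v$.

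Let $A\subseteq S$ have size $Cq$. There are functions $f_k\in\F_k$ whose maximum is at least $v+\epsilon$ on $A$ and at most $v-\epsilon$ on $S\setminus A$. One of them attains the maximum at $q$ or more points of $A$. Hence there are $k\in[C]$ and $B\subseteq A$ with $|B|=q$ such that
\begin{equation}\label{eq:cut}
f_k\geqslant v+\epsilon\ \text{ on }B,\qquad f_k\leqslant v-\epsilon\ \text{ on }S\setminus A .
\end{equation}
Fix one such choice, and give $A$ the label $(k,A\setminus B)$. The set $A\setminus B$ consists of the points about which \eqref{eq:cut} says nothing.

Since $\binom ns\geqslant2\binom n{s-1}$ for $1\leqslant s\leqslant n/3$, the number of labels is at most
$$
C\binom n{Cq-q}\leqslant C\,2^{-q}\binom n{Cq}.
$$
Some label $(k,U)$ is therefore shared by at least $2^q/C$ sets $A$. The corresponding sets $B=A\setminus U$ are distinct subsets of $S\setminus U$. By \eqref{eq:cut}, for each of them a function of $\F_k$ is at least $v+\epsilon$ on $B$ and at most $v-\epsilon$ on all the rest of $S\setminus U$. Any set shattered by these sets $B$ is thus $\epsilon$-shattered by $\F_k$, so they form a family of VC dimension at most $D$. Inequality~\eqref{eq:sauer} with $\theta=1/(9C)\geqslant C^{-3}$ gives
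$$
2^q/C\leqslant C^{3D}e^{q/3}.
$$
As $\ln2>2/3$, we get $q\leqslant3(3D+1)\ln(C)\leqslant12D\ln(C)$. Subsets of $\epsilon$-shattered sets are $\epsilon$-shattered, so $\edim(\F_{\max})\leqslant3C(12D\ln(C)+1)\leqslant40DC\ln(C)$. \qed

\section{Proof of Theorem~\ref{theo:entropy}}\label{app:entropy}

Separating a packing by a random sample and then applying \eqref{eq:sauer} is Dudley's argument for classes of sets \cite{Dud78}. Sampling pairs of a point and a threshold is Pollard's extension of it to subgraphs \cite{Pol84}. The step that we add is the deletion of the functions that come close to a threshold. Enough functions survive when the packing lies in a small ball, so we treat that case in (a). The passage to the whole class in (b) is standard.

\medskip
(a) Let $\F_\epsilon\subseteq\F$ be an $\epsilon$-separated set of $N$ functions, all within distance $2\epsilon$ of some $f_0\in\F$. With $D_j=D(2^j\epsilon/1600)$, we show that
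\begin{equation}\label{eq:local}
\ln N\leqslant9\sum_{j\geqslant0}(j+2)D_j .
\end{equation}
Assume $N\geqslant2$. Subtract $f_0$ from every function and multiply by $4/\epsilon$. Now $\F_\epsilon$ is $4$-separated, each $f\in\F_\epsilon$ satisfies $\frac1n\sum_if(t_i)^2\leqslant64$, and the fat-shattering dimension of $\F_\epsilon$ at scale $2^j/400$ is at most $D_j$.

Choose an integer $J\geqslant1$ such that $2^J>|f(t_i)|$ for all $f\in\F_\epsilon$ and $i\in[n]$. A \emph{threshold} is a pair $(i,u)\in[n]\times\mathbb{R}$ with $1\leqslant|u|<2^J$. On the set of thresholds, let $\mu$ be the product of the uniform probability on $[n]$ and the measure $|u|\,du$. Let $\Pi$ be a Poisson process with intensity $\ln(N)\,\mu$. Thus $\Pi$ is a random finite set of thresholds, its parts in disjoint regions are independent, and for every measurable region $W$ and every $\theta>0$,
\begin{equation}\label{eq:poisson}
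\mathbb{P}\{\Pi\cap W=\emptyset\}=N^{-\mu(W)},\qquad\E\,(1+\theta)^{|\Pi\cap W|}=N^{\theta\mu(W)} .
\end{equation}
The \emph{trace} of $f\in\F_\epsilon$ is the set $\{(i,u)\in\Pi:f(t_i)>u\}$. We say that $f$ \emph{survives} if $|f(t_i)-u|\geqslant|u|/400$ for all $(i,u)\in\Pi$. Let $Q$ be the number of distinct traces of survivors. We bound $\E Q$ from both sides.

\paragraph{Lower bound} For $a\in\mathbb{R}$, the numbers $u$ with $|a-u|<|u|/400$ lie between $\frac{400}{401}a$ and $\frac{400}{399}a$. The integral of $|u|$ over that interval is
$$
\frac{a^2}2\left(\Big(\frac{400}{399}\Big)^2-\Big(\frac{400}{401}\Big)^2\right)\leqslant\frac{a^2}{128}.
$$
The thresholds that would delete a given $f$ therefore have measure at most $64/128$. By \eqref{eq:poisson}, $f$ survives with probability at least $N^{-1/2}$.

Next, $\int_a^b|u|\,du\geqslant(b-a)^2/4$ for $a\leqslant b$, and $\int_{-1}^1|u|\,du=1$. For distinct $f,f'\in\F_\epsilon$, the thresholds $(i,u)$ with $u$ strictly between $f(t_i)$ and $f'(t_i)$ thus have measure at least $4^2/4-1=3$. So $f$ and $f'$ have the same trace with probability at most $N^{-3}$. Now $Q$ is at least the number of survivors minus the number of pairs with equal traces, whence, for $N\geqslant2$,
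\begin{equation}\label{eq:lower}
\E Q\geqslant N^{1/2}-\binom N2N^{-3}\geqslant N^{1/2}-\frac18\geqslant N^{1/3}.
\end{equation}

\paragraph{Upper bound} For $0\leqslant j<J$, let $\Pi_j$ be the part of $\Pi$ in the region $2^j\leqslant|u|<2^{j+1}$, whose measure is $3\cdot4^j$. Suppose that the traces of the survivors shatter a subset of $\Pi_j$. Its elements $(i,u)$ involve distinct points $t_i$, since a single value cannot exceed the larger of two levels without exceeding the smaller. By the definition of survival, these points are $(2^j/400)$-shattered by $\F_\epsilon$, with witness $v(t_i)=u$. Restricted to $\Pi_j$, the traces of the survivors therefore have VC dimension at most $D_j$.

A trace is determined by its restrictions to the sets $\Pi_j$. Applying \eqref{eq:sauer} on each of them with $\theta_j=8^{-(j+2)}$, and then independence and \eqref{eq:poisson}, we obtain
$$
\E Q\leqslant\E\prod_{j<J}\theta_j^{-D_j}(1+\theta_j)^{|\Pi_j|}=\prod_{j<J}8^{(j+2)D_j}N^{3\cdot4^j\theta_j}\leqslant N^{3/32}\,8^{\sum_{j\geqslant0}(j+2)D_j}.
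$$
Together with \eqref{eq:lower}, this proves \eqref{eq:local}, because $\ln8<9\left(\frac13-\frac3{32}\right)$.

\medskip
(b) Write $\M(\epsilon)$ for $\M(\epsilon,\F,d_{2,\mathbf{t}_n})$. The class $\F$ is covered by $\M(2\epsilon)$ balls of radius $2\epsilon$, and (a) applies to the part of an $\epsilon$-separated set that lies in any one of them. Hence
$$
\ln\M(\epsilon)\leqslant\ln\M(2\epsilon)+9\sum_{j\geqslant0}(j+2)\,D\Big(\frac{2^j\epsilon}{1600}\Big).
$$
Add up these inequalities at the scales $\epsilon,2\epsilon,4\epsilon,\dots$, noting that $\M$ equals $1$ beyond the diameter of $\F$. The term $D(2^s\epsilon/1600)$ receives a coefficient of at most $9\sum_{j=0}^s(j+2)\leqslant9(s+2)^2$. \qed

\section{Technical Results}\label{app:technical}

The two examples announced in Section~\ref{sec:rademacher} rest on a standard estimate.

\begin{lemma}\label{lemma:lower}
Let $b>0$, and let $P$ be uniform on a set of $V$ points of $\mathcal{Z}$ on which $\FG$ realizes every function with values in $\{0,b\}$. Then $R_m(\FG)\geqslant\frac b4\sqrt{V/m}$ for all $m\geqslant V$.
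\end{lemma}

\begin{proof}
Let $\lambda=m/V\geqslant1$. For each of the $V$ points $z$, let $\xi_z=\sum_{i:Z_i=z}\sigma_i$. This variable is symmetric, with $\E\xi_z^2=\lambda$ and $\E\xi_z^4\leqslant\lambda+3\lambda^2\leqslant4\lambda^2$. H\"older's inequality gives $\E|\xi_z|\geqslant(\E\xi_z^2)^{3/2}(\E\xi_z^4)^{-1/2}\geqslant\sqrt\lambda/2$. Therefore $R_m(\FG)\geqslant\frac bm\sum_z\E\max(\xi_z,0)\geqslant b/(4\sqrt\lambda)$.
\end{proof}

In both examples, $\MG=1$ and $b=\min(\gamma,1/2)$.

\paragraph{Optimality for $\dG<2$} Let $\mathcal{X}=\mathbb{R}^4$, let $\G_1$ contain only the constant $1$, and let $\G_2,\dots,\G_C$ consist of the indicator functions of half-spaces. Hypothesis~\ref{hyp} holds with $\KG=5$ and any $\dG$. By \cite{CsiMusKup19}, unions of $k$ half-spaces of $\mathbb{R}^4$ have VC dimension of order $k\ln(k)$. Let $P$ be uniform on $S\times\{1\}$, where $S$ is a largest set shattered by unions of $C-1$ half-spaces. The value $f_{g,\gamma}(x,1)$ is $0$ on the union of the half-spaces defining $g$, and $b$ elsewhere. For $m\geqslant|S|$, Lemma~\ref{lemma:lower} gives a lower bound of order $\gamma\sqrt{C\ln(C)/m}$.

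\paragraph{The case $m=C+1$} Let $\mathcal{X}=[C]$, let $\G_k$ consist of the zero function and the indicator function of $\{k\}$, and let $P$ be uniform on the points $(k,k)$. Hypothesis~\ref{hyp} holds with $\KG=1$ and $\dG=2$. By Lemma~\ref{lemma:lower}, $R_{C+1}(\FG)$ stays bounded away from $0$ as $C\to\infty$. With $\ln(m/C)$ in place of $\ell$, the second line of Corollary~\ref{cor:source} would tend to $0$.

\end{document}
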